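\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\d{{\,\textnormal{d}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{A characterisation of the Student $t$ distribution by its $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L_p$-quantiles of a distribution are the location measures associated with an asymmetric power loss of order $p$. \cite{BBP17} proved that they agree with the ordinary quantiles when the distribution is a Student $t$ with $p$ degrees of freedom, and \cite{BMP24} found that, with $\nu$ degrees of freedom, any two orders adding up to $\nu+1$ agree. We prove the converse of the first result for every real $p>1$: up to location and scale, the Student $t$ with $p$ degrees of freedom is the only non-degenerate distribution whose quantiles and $L_p$-quantiles are equal at all levels. No density, symmetry or form of the tails is assumed. The second result has a converse whenever the two orders add up to at most $3$. For consecutive orders $r$ and $r+1$ it has one if and only if $r\le2$: for each $r>2$ we construct a continuum of further solutions.
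\end{abstract}

\textbf{keywords}: Characterisation of distributions; expectiles; partial moments; quantiles; sliding method.

\section{Introduction}
Quantiles minimise an expected asymmetric absolute loss. Replacing the absolute value by a square gives the expectiles of \cite{NeweyP87}, and replacing it by a power of order $p$ gives the $L_p$-quantiles of \cite{Chen96}, a subclass of the $M$-quantiles of \cite{BrecklingChambers88}. These functionals are used side by side in regression and as risk measures (see \citealp{Bellinietal14} and \citealp{DGS19}). It is therefore natural to ask for which distributions the choice of the order makes no difference.

For quantiles and expectiles the answer is due to \cite{Koenker93}: they are equal at all levels exactly for the affine images of the Student $t$ distribution with two degrees of freedom, which we denote by $t_2$. \cite{BBP17} showed that for every integer $p$ the quantiles and the $L_p$-quantiles of $t_p$ are equal. The most general result in this direction is that of \cite{BMP24}: for real $r,p\ge1$, the $L_r$-quantiles and the $L_p$-quantiles of $t_{r+p-1}$ are equal. These two theorems exhibit a solution, but they do not say whether there are others.

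To our knowledge, uniqueness has been established in only one case besides Koenker's, and in a different language. \cite{NBA03} characterised $t_2$ by the equality of the conditional means of the two spacings of a sample of size three, given the median. \cite{AN10} characterised $t_3$ by the same equality for second moments, which amounts to the equality of quantiles and $L_3$-quantiles. The extensions to more degrees of freedom by \cite{YA10} and \cite{Wang11} keep the exponent $2$ and modify the spacings, so they no longer concern $L_p$-quantiles. With exponents $1$ and $2$ the problem reduces to a differential equation that can be integrated. For larger integers the order of the equation grows and unknown moments enter its coefficients, while for fractional exponents the equation is non-local.

In this paper we determine all distributions whose quantiles and $L_p$-quantiles are equal, for every real $p>1$: they are the affine images of $t_p$ (Theorem~\ref{th:main}). We assume only non-degeneracy and the moment of order $p-1$ that is needed to define the $L_p$-quantiles. We first show that the equality forces Pareto tails, with an error so small that the quantile function is known up to $o(1)$ at both ends. A Student quantile function can then be translated until it touches the unknown one, and a comparison principle shows that the two are identical.

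We also study the converse of the theorem of \cite{BMP24}, where both orders may exceed one. It holds when $r+p\le3$ (Theorem~\ref{th:small}), but it is false in general. For $p=r+1$ it holds if and only if $r\le2$ (Theorem~\ref{th:consec}). Thus the equality of expectiles and $L_3$-quantiles characterises $t_4$, whereas the equality of $L_3$- and $L_4$-quantiles does not characterise $t_6$. We do not settle the pairs with $1<r<p$, $r+p>3$ and $p\ne r+1$.

Section~\ref{sec:Lp} contains the tail expansion and the comparison principle. In Section~\ref{sec:student} we order all the $L_p$-quantiles of a Student distribution. The characterisations are proved in Section~\ref{sec:main}. Two longer arguments from complex analysis are given in the Appendix.

\section{$L_p$-quantiles}\label{sec:Lp}
All random variables are assumed non-degenerate, and $K$ denotes a positive constant whose value may change. For $c\ge0$ and $E[|X|^c]<\infty$, let
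\[
U_c(m)=E[(X-m)^c\,\mathbb I_{\{X>m\}}],\qquad L_c(m)=E[(m-X)^c\,\mathbb I_{\{X\le m\}}],\qquad H_c=\frac{L_c}{L_c+U_c},
\]
with $0^0=1$. A superscript indicates the random variable when necessary. The function $H_0$ is the distribution function of $X$. For $c>0$, $H_c$ is a continuous distribution function, strictly increasing wherever it lies in $(0,1)$; compare \cite{Jones94}. For real $p\ge1$ and $\tau\in(0,1)$, the $L_p$-quantile is
\[
\rho_{p,\tau}(X)=\inf\{m\in\R: H_{p-1}(m)\ge\tau\}.
\]
Hence $\rho_{1,\tau}(X)$ is the quantile $q_\tau(X)$. For $p>1$, $\rho_{p,\tau}(X)$ is the only root $m$ of the usual first order condition
\begin{equation}\label{eq:foc}
E[\varphi(X-m)]=0,\qquad \varphi(x)=\tau (x_+)^{p-1}-(1-\tau)(x_-)^{p-1},
\end{equation}
where $x_\pm=\max(\pm x,0)$. All these functionals commute with increasing affine maps.

Given two orders $1\le r<p$, we write throughout
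\[
a=r-1,\qquad b=p-1,\qquad d=p-r,\qquad \nu=p+r-1>1.
\]
We call $X$ \emph{$(r,p)$-balanced} if $E[|X|^{b}]<\infty$ and $\rho_{r,\tau}(X)=\rho_{p,\tau}(X)$ for every $\tau\in(0,1)$. The latter condition says that $H_a=H_b$, that is,
\begin{equation}\label{eq:bal}
L_a(m)U_b(m)=L_b(m)U_a(m)\qquad\text{for all }m\in\R.
\end{equation}
When $a=0$ it forces the distribution function to be continuous. So the four functions in~\eqref{eq:bal} are always continuous, and $-X$ is balanced as well. By Fubini's theorem, for any $X$ with $E[|X|^b]<\infty$,
\begin{equation}\label{eq:frac}
U_b(m)=\frac1{B(r,d)}\int_0^\infty s^{d-1}U_a(m+s)\d s,\qquad
L_b(m)=\frac1{B(r,d)}\int_0^\infty s^{d-1}L_a(m-s)\d s,
\end{equation}
where $B$ is the Beta function. In particular, if $a\le1$ and $E[|X|]<\infty$, then $U_a$ determines $U_1$, and hence, by differentiation, the law of $X$.

Our first proposition describes the tails of a balanced variable. Its proof leads to an integrated Cauchy functional equation with an error term, of the type studied by \cite{GuLau84}. We treat the case that we need directly.

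\begin{proposition}\label{pr:tails}
Let $X$ be $(r,p)$-balanced. Then $L_a,U_a,L_b,U_b$ are positive on $\R$, $E[|X|]<\infty$, and $\tau\mapsto\rho_{r,\tau}(X)$ is continuous. Moreover, there are $C_+,C_-\in(0,\infty)$ such that $U_a(m)\sim C_+m^{-p}$ and $L_a(-m)\sim C_-m^{-p}$ as $m\to\infty$, and
\begin{equation}\label{eq:tails}
\rho_{r,\tau}(X)=E[X]+\Big(\frac{C_+}{1-\tau}\Big)^{1/\nu}+o(1)\quad(\tau\to1),\qquad
\rho_{r,\tau}(X)=E[X]-\Big(\frac{C_-}{\tau}\Big)^{1/\nu}+o(1)\quad(\tau\to0).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $X$ has a finite essential supremum $M$. As $m\uparrow M$, Equation~\eqref{eq:bal} gives
\[
L_b(m)/L_a(m)=U_b(m)/U_a(m)\le(M-m)^d\to0,
\]
which contradicts $L_b(M)>0$. The same applies to $-X$. Therefore the four functions are positive, and $H_a=H_b$ is a homeomorphism of $\R$ onto $(0,1)$. Put
\begin{equation}\label{eq:w}
w=L_b/L_a=U_b/U_a.
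\end{equation}

\emph{Step 1: an equation for the right tail.} For $c\in\{a,b\}$ and $m>0$ we have $m^{-c}L_c(m)=E[(1-X/m)_+^c]$, where $(1-u)_+^0$ means $\mathbb I_{\{u\le1\}}$. Let $\kappa=\min(1,b)$. Treating $|u|\le1/2$ and $|u|>1/2$ separately, we see that $|(1-u)_+^c-1|\le K(|u|^\kappa+|u|^b)$. Consequently
\begin{equation}\label{eq:eta}
\eta(t):=e^{-dt}w(e^t)-1=O(e^{-\kappa t})\qquad(t\to\infty).
\end{equation}
Let $G(t)=e^{pt}U_a(e^t)$. In the first integral of~\eqref{eq:frac}, put $m=e^t$ and write the argument of $U_a$ as $e^{t+s}$. The identity $wU_a=U_b$ becomes
\begin{equation}\label{eq:icfe}
(1+\eta(t))\,G(t)=E[G(t+S)],
\end{equation}
where $S$ has the density $e^{-rs}(1-e^{-s})^{d-1}/B(r,d)$ on $(0,\infty)$.

\emph{Step 2: $G$ is bounded at $+\infty$.} Define
\[
A(t)=E\Big[\int_t^{t+S}G(u)\d u\Big]=\int_0^\infty G(t+s)P(S>s)\d s>0.
\]
The function $e^{rs}P(S>s)$ is bounded above and away from zero on $[0,\infty)$. Since $\int_0^\infty G(u)e^{-ru}\d u=\int_1^\infty y^{d-1}U_a(y)\d y$ is finite by~\eqref{eq:frac}, so is $A(t)$. By~\eqref{eq:icfe},
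\[
A(t')-A(t)=\int_t^{t'}\big(E[G(u+S)]-G(u)\big)\d u=\int_t^{t'}\eta(u)G(u)\d u .
\]
As $U_a$ is decreasing, $G(t+s)\le e^{ps}G(t)$ for $s\ge0$. Choose $s_0>0$ with $e^{ps_0}P(S\le s_0)\le1/4$. On $[s_0,\infty)$ the density of $S$ is at most $KP(S>s)$. For large $t$, Equation~\eqref{eq:icfe} thus gives $G(t)/2\le G(t)/4+KA(t)$, so that $G\le4KA$ and $|(\log A)'|\le4K|\eta|$. By~\eqref{eq:eta}, $A(t)$ has a limit $A_\infty\in(0,\infty)$. It follows that $G$ is bounded on $[0,\infty)$.

\emph{Step 3: $G$ converges.} Let $S_0=0,S_1,S_2,\ldots$ be a random walk with steps distributed as $S$, and set
\[
G_*(t)=G(t)+\sum_{n\ge0}E[(\eta G)(t+S_n)],\qquad t\ge0.
\]
The $n$-th term is at most $Ke^{-\kappa t}(E[e^{-\kappa S}])^n$ in absolute value. Hence $G_*$ is bounded and continuous, $G=G_*+O(e^{-\kappa t})$, and $G_*(t)=E[G_*(t+S)]$ by~\eqref{eq:icfe}.

We now use the classical martingale proof of the Choquet--Deny theorem. The bounded martingale $G_*(t+S_n)$ has a limit, which is almost surely constant by the Hewitt--Savage zero-one law. So $G_*(t+S)=G_*(t)$ almost surely. Since $S$ has support $[0,\infty)$, $G_*$ is a constant $C_+$. We have shown that
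\begin{equation}\label{eq:rate}
U_a(m)=m^{-p}\big(C_++O(m^{-\kappa})\big),
\end{equation}
and $C_+>0$ because $A_\infty=C_+E[S]$.

\emph{Step 4: the second order.} From~\eqref{eq:rate} we get $P(X>2m)\le m^{-a}U_a(m)=O(m^{-\nu})$, and likewise for $-X$. Thus all moments of order less than $\nu$ are finite, and after a translation we may assume $E[X]=0$. Fix $\kappa'\in(1,\min(2,\nu))$. For $c\in\{a,b\}$,
\[
|(1-u)_+^c-1+cu|\le K\big(|u|^{\kappa'}+|u|^{\max(\kappa',b)}\big),
\]
so $L_c(m)=m^c(1+O(m^{-\kappa'}))$. Hence~\eqref{eq:eta} holds with $\kappa'$ in place of $\kappa$, and by Step 3 so does~\eqref{eq:rate}. This gives
\[
1-H_a(m)=C_+m^{-\nu}\big(1+O(m^{-\kappa'})\big).
\]
Taking $m=\rho_{r,\tau}(X)$ we find $(C_+/(1-\tau))^{1/\nu}=m+O(m^{1-\kappa'})=m+o(1)$. The statements on the left tail follow by considering $-X$.
\end{proof}

The second ingredient says that the quantile curves of two different balanced laws cannot touch without crossing.

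\begin{proposition}\label{pr:contact}
Assume that $r=1$ or $r+p\le3$. Let $X$ and $Y$ be $(r,p)$-balanced, and suppose that $\rho_{r,\tau}(X)\le\rho_{r,\tau}(Y)$ for all $\tau\in(0,1)$, with equality at some level $\tau_0$. Then $X\stackrel{d}{=}Y$.
\end{proposition}
\begin{proof}
Let $r=1$. We may take $X=q_V(X)$ and $Y=q_V(Y)$ with the same uniform variable $V$, so that $X\le Y$. Their common quantile $m$ at level $\tau_0$ is also their common $L_p$-quantile at that level. By~\eqref{eq:foc} with $\tau=\tau_0$, $E[\varphi(Y-m)-\varphi(X-m)]=0$. Since $\varphi$ is strictly increasing, $X=Y$ almost surely.

For $r>1$ the hypothesis does not provide such a coupling. That case is proved in Appendix~\ref{app:contact}.
\end{proof}

When $r>1$ we shall use a generalised Stieltjes transform. Let $\C_+$ be the open upper half-plane, and take powers on its closure with arguments in $[0,\pi]$. For $c>0$ and $E[|X|^c]<\infty$, the function $Z_c(z)=E[(z-X)^c]$ is holomorphic in $\C_+$ and continuous on $\overline{\C_+}$. It satisfies
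\begin{equation}\label{eq:Z}
Z_c=L_c+e^{i\pi c}U_c\ \text{ on }\R,\qquad Z_c(z)/z^c\to1\ \text{ as }z\to\infty\text{ in }\overline{\C_+},
\end{equation}
the limit being a consequence of dominated convergence. If $c<1$ and $X$ is unbounded above, then $\im Z_c>0$ on $\overline{\C_+}$, so $Z_c$ has no zeros there.

\section{Some properties of the Student $t$ distribution}\label{sec:student}
Let $T_\nu$ denote a variable with law $t_\nu$, whose density is proportional to $(\nu+y^2)^{-(\nu+1)/2}$. The next proposition orders all its $L_p$-quantiles. The equality for $r+p=\nu+1$, and the relation between partial moments that underlies it, are due to \cite{BMP24}. We obtain them again on the way to the strict inequalities.

\begin{proposition}\label{pr:student}
Let $\nu>0$ and $\tau\in(1/2,1)$. For $p\in[1,\nu+1)$, the number $\rho_{p,\tau}(T_\nu)=-\rho_{p,1-\tau}(T_\nu)$ is a strictly increasing function of $|p-(\nu+1)/2|$. In particular, for $1\le r<p$, the variable $T_\nu$ is $(r,p)$-balanced if and only if $\nu=r+p-1$. In that case the function in~\eqref{eq:w} is $w(m)=(\nu+m^2)^{d/2}$.
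\end{proposition}
\begin{proof}
Put $R=(\nu+m^2)^{1/2}$, $k=m/R$, $N=(\nu+1)/2$ and $\delta=p-N$. If $y=m\pm Re^s$, then $\nu+y^2=2R^2e^s(\cosh s\pm k)$. With these substitutions,
\[
U_{p-1}(m)=c_\nu R^{p-2N}\int_0^\infty\frac{\cosh(\delta s)}{(\cosh s+k)^{N}}\d s,\qquad
L_{p-1}(m)=c_\nu R^{p-2N}\int_0^\infty\frac{\cosh(\delta s)}{(\cosh s-k)^{N}}\d s,
\]
where $c_\nu$ depends only on $\nu$. Hence $H_{p-1}$ depends on $p$ only through $|\delta|$, and $w=R^{d}$ when $r+p=2N$.

Let $m>0$. Then $U_{p-1}(m)/L_{p-1}(m)$ is the mean of the strictly increasing function $s\mapsto((\cosh s-k)/(\cosh s+k))^N$ under the probability density proportional to $\cosh(\delta s)(\cosh s-k)^{-N}$ on $(0,\infty)$. If $|\delta'|>|\delta|$, the likelihood ratio $\cosh(\delta's)/\cosh(\delta s)$ is strictly increasing, so this mean is strictly larger for $\delta'$. Thus $H_{p-1}(m)$ is strictly decreasing in $|\delta|$ for each $m>0$. Since $H_{p-1}(-m)=1-H_{p-1}(m)$, the assertions follow.
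\end{proof}

\section{Characterisations of the Student $t$ distribution}\label{sec:main}
We begin with quantiles and $L_p$-quantiles. In the following theorem, the implication from (ii) to (i) is the result of \cite{BBP17} and \cite{BMP24}. The reverse implication was known for $p=2$ \citep{Koenker93} and $p=3$ \citep{AN10}.

\begin{theorem}\label{th:main}
Let $p>1$ be real and let $X$ be a non-degenerate random variable with $E[|X|^{p-1}]<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho_{p,\tau}(X)=q_\tau(X)$ for every $\tau\in(0,1)$;
\item[(ii)] $X\stackrel d=\mu+\sigma T_p$ for some $\mu\in\R$ and $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $r=1$ and $\nu=p$. By Proposition~\ref{pr:student}, (ii) implies (i). Conversely, let $X$ be balanced, and let $C_\pm$ be its constants from Proposition~\ref{pr:tails}. The two constants of the symmetric balanced variable $\sigma T_\nu$ are equal to each other and proportional to $\sigma^\nu$. Choose $\sigma>0$ so that they equal $(C_++C_-)/2$, and consider the continuous function
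\[
D(\tau)=\rho_{r,\tau}(X)-\rho_{r,\tau}(\sigma T_\nu),\qquad\tau\in(0,1).
\]
By~\eqref{eq:tails}, $D$ has the same limit at $0$ and at $1$. This limit is $E[X]$ if $C_+=C_-$, it is $+\infty$ if $C_+>C_-$, and it is $-\infty$ if $C_+<C_-$. In every case $D$ attains a global minimum or a global maximum at some $\tau_0\in(0,1)$.

Let $\mu=D(\tau_0)$. The balanced variables $X$ and $\mu+\sigma T_\nu$, taken in a suitable order, satisfy the hypotheses of Proposition~\ref{pr:contact}. Hence they have the same law.
\end{proof}

Translating one solution until it touches another is the idea of the sliding method for elliptic equations, see \cite{BN91}. The same argument covers every coincidence between two orders that occurs for a Student distribution with at most two degrees of freedom.

\begin{theorem}\label{th:small}
Let $1\le r<p$ with $r+p\le3$. Then $X$ is $(r,p)$-balanced if and only if $X\stackrel d=\mu+\sigma T_{r+p-1}$ for some $\mu\in\R$ and $\sigma>0$.
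\end{theorem}
\begin{proof}
The proof of Theorem~\ref{th:main} used $r=1$ only through Proposition~\ref{pr:contact}, which also holds when $r+p\le3$.
\end{proof}

Some restriction on the orders is necessary. For consecutive orders we can find the exact one.

\begin{theorem}\label{th:consec}
Let $r\ge1$ be real.
\begin{enumerate}
\item[(i)] If $r\le2$, then $X$ is $(r,r+1)$-balanced if and only if $X\stackrel d=\mu+\sigma T_{2r}$ for some $\mu\in\R$ and $\sigma>0$.
\item[(ii)] If $r>2$, there are positive even probability densities $g_\varepsilon$, $0<\varepsilon<\varepsilon_0$, whose laws are $(r,r+1)$-balanced. None of these laws is an affine image of a Student distribution or of another one of them. As $\varepsilon\to0$, the ratio of $g_\varepsilon$ to the density of $T_{2r}/\sqrt{2r}$ tends to $1$ uniformly on $\R$.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $r=1$ is Koenker's, so let $r>1$. Now $b=r$ and $d=1$, and~\eqref{eq:frac} gives $U_b'=-bU_a$ and $L_b'=bL_a$. Hence~\eqref{eq:bal} is equivalent to
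\begin{equation}\label{eq:product}
L_b(m)U_b(m)=C\qquad\text{for all }m\in\R,
\end{equation}
for some constant $C$. The solutions of~\eqref{eq:product} required in (ii) are constructed in Appendix~\ref{app:family}.

In (i), sufficiency follows from Proposition~\ref{pr:student}. Let $X$ be balanced, with $0<a\le1$. Since $e^{i\pi b}=-e^{i\pi a}$, Equations~\eqref{eq:w}, \eqref{eq:Z} and~\eqref{eq:product} show that on $\R$
\[
Z_b^2-4Ce^{i\pi b}=(L_b-e^{i\pi b}U_b)^2=w^2(L_a+e^{i\pi a}U_a)^2=w^2Z_a^2 .
\]
Let $W=(Z_b^2-4Ce^{i\pi b})/Z_a^2$. By~\eqref{eq:Z}, $W(z)/z^2\to1$ at infinity in $\overline{\C_+}$.

If $a<1$, then $Z_a$ has no zeros in $\overline{\C_+}$. So $W$ is holomorphic in $\C_+$, continuous up to $\R$ and real there, and it extends to an entire function by Schwarz reflection. If $a=1$, then $Z_b$ is a polynomial and $Z_a(z)=z-E[X]$. The only possible pole of the rational function $W$ is $E[X]$, and it is removable because $w$ is continuous. In both cases Liouville's theorem shows that $W$ is a monic quadratic polynomial. As $W=w^2>0$ on $\R$, we can write
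\[
w(m)^2=(m-\mu)^2+2r\sigma^2\qquad\text{with }\mu\in\R,\ \sigma>0.
\]
By Proposition~\ref{pr:student}, the variable $\mu+\sigma T_{2r}$ has the same function $w$. The equation $U_b'=-bU_b/w$, together with $U_b(m)\sim|m|^b$ as $m\to-\infty$, determines $U_b$ from $w$. So the two variables have the same $U_b$, hence the same $U_a$, and hence the same law.
\end{proof}

Finally, Theorem~\ref{th:main} extends the characterisations of \cite{NBA03} and \cite{AN10} from the exponents $1$ and $2$ to all positive exponents.

\begin{corollary}
Let $b>0$, let $X$ have a continuous distribution function $F$ with $E[|X|^b]<\infty$, and let $X_{1:3}\le X_{2:3}\le X_{3:3}$ be the order statistics of three independent copies of $X$. Then
\[
E[(X_{2:3}-X_{1:3})^b\mid X_{2:3}]=E[(X_{3:3}-X_{2:3})^b\mid X_{2:3}]\quad\text{almost surely}
\]
if and only if $X\stackrel d=\mu+\sigma T_{b+1}$ for some $\mu\in\R$ and $\sigma>0$.
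\end{corollary}
\begin{proof}
Given $X_{2:3}=m$, the two sides equal $L_b(m)/F(m)$ and $U_b(m)/(1-F(m))$. The laws of $X_{2:3}$ and $X$ are equivalent, so by continuity the condition says that $H_b=F$ on the support of $X$. In that case the support has no gap, since $F$ takes equal values at the two ends of a gap and $H_b$ does not. The condition is therefore equivalent to $H_b=F$ on $\R$, and Theorem~\ref{th:main} applies.
\end{proof}

\appendix
\section*{Appendix}
\section{Proof of Proposition~\ref{pr:contact} for $r>1$}\label{app:contact}
Here $0<a<b$ and $a+b\le1$, so that
\begin{equation}\label{eq:sines}
b<1,\qquad \sin\pi b\ge\sin\pi a>0,\qquad\sin\pi d>0 .
\end{equation}
We use two standard facts on the Hardy spaces $\mathcal H^s$ of $\C_+$, see \citet[Chapters II and III]{Garnett07}. The Cauchy integral of a function in $L^s(\R)$ belongs to $\mathcal H^s$ when $1<s<\infty$ (M.~Riesz). The boundary function of an element of $\mathcal H^1$ is integrable and has integral zero.

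After a translation we may assume $\rho_{r,\tau_0}(X)=\rho_{r,\tau_0}(Y)=0$. Write $L=L_a^X$, $U=U_a^X$ and $Z=Z_a^X$. The function $h=Z_a^Y/Z$ is holomorphic in $\C_+$, continuous on its closure, and tends to $1$ at infinity. On $\R$,
\[
k:=\frac{\im h}{\pi}=\frac{\sin\pi a}{\pi}\,\frac{L\,U_a^Y-U\,L_a^Y}{|Z|^2}\ge0,
\]
because the hypothesis means that $H_a^X\ge H_a^Y$. The function $k$ is continuous, and $k(t)=O(|t|^{-\nu})$ by Proposition~\ref{pr:tails}. Therefore
\[
h_+(z)=\int_0^\infty\frac{k(t)}{t-z}\d t\qquad\text{and}\qquad h_-(z)=\int_{-\infty}^0\frac{k(t)}{t-z}\d t
\]
belong to $\mathcal H^s$ for all $s\in(1,\infty)$. The bounded harmonic function $\im h$ is the Poisson integral of $\pi k$, which is $\im(h_++h_-)$. So $h-h_+-h_-$ is constant, and letting $z\to i\infty$ gives $h=1+h_++h_-$. Note that $h_+\ge0$ on $(-\infty,0)$ and $h_-\le0$ on $(0,\infty)$. Each of these inequalities is strict unless the function concerned vanishes identically.

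We claim that $z^{d-1}Zh_\pm\in\mathcal H^1$. Indeed,
\[
z^{d-1}Z(z)=\frac{i\,z^{d-1}Z(z)}{z+i}+\frac{z^{d}Z(z)}{z+i}.
\]
The first term is bounded by $K|z|^{d-1}(1+|z|)^{a-1}$, so it lies in $\mathcal H^s$ for $1<s<1/(1-d)$. The second is bounded by $K(1+|z|)^{b-1}$, so it lies in $\mathcal H^s$ for $s>1/(1-b)$. H\"older's inequality proves the claim.

Write the boundary values of $Zh_\pm$ as $\ell_\pm+e^{i\pi a}u_\pm$, with $\ell_\pm$ and $u_\pm$ real. Then, almost everywhere,
\begin{equation}\label{eq:split}
L_a^Y-L=\ell_++\ell_-,\qquad U_a^Y-U=u_++u_- .
\end{equation}
Also $(\ell_+,u_+)=h_+\,(L,U)$ on $(-\infty,0)$ and $(\ell_-,u_-)=h_-\,(L,U)$ on $(0,\infty)$. Let
\[
I_+[v]=\int_0^\infty x^{d-1}v(x)\d x,\qquad I_-[v]=\int_{-\infty}^0|x|^{d-1}v(x)\d x .
\]
Since $z^{d-1}=-e^{i\pi d}|z|^{d-1}$ on the negative axis, the claim yields, with absolutely convergent integrals,
\begin{equation}\label{eq:cauchy}
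I_+[\ell_\pm]+e^{i\pi a}I_+[u_\pm]=e^{i\pi d}I_-[\ell_\pm]+e^{i\pi b}I_-[u_\pm].
\end{equation}
For the upper sign, take imaginary parts in~\eqref{eq:cauchy}. For the lower sign, do so after multiplying by $e^{-i\pi b}$. We obtain
\[
I_+[u_+]\sin\pi a=I_-\big[h_+(L\sin\pi d+U\sin\pi b)\big],\qquad
I_-[\ell_-]\sin\pi a=I_+\big[h_-(L\sin\pi b+U\sin\pi d)\big].
\]
The function $L$ is increasing, $U$ is decreasing, and both are positive. By~\eqref{eq:sines} and the signs of $h_\pm$, it follows that
\[
\frac{I_+[u_+]}{U(0)}\ge I_-[h_+]\ge\frac{I_-[\ell_+]}{L(0)},\qquad
\frac{I_-[\ell_-]}{L(0)}\le I_+[h_-]\le\frac{I_+[u_-]}{U(0)} .
\]
The first inequality of each chain is strict unless $h_+\equiv0$, respectively $h_-\equiv0$. Combining the two chains with~\eqref{eq:split} and~\eqref{eq:frac}, we get
\begin{equation}\label{eq:strict}
\frac{U_b^Y(0)-U_b^X(0)}{U(0)}\ge\frac{L_b^Y(0)-L_b^X(0)}{L(0)},
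\end{equation}
with strict inequality unless $h\equiv1$.

Both variables are balanced, so the ratios $L_b^X(0)/U_b^X(0)$, $L_b^Y(0)/U_b^Y(0)$ and $L(0)/U(0)$ all equal $\tau_0/(1-\tau_0)$. Thus equality holds in~\eqref{eq:strict}, and $h\equiv1$. Then $U_a^Y=U_a^X$, and $X\stackrel d=Y$.\qed

\section{Proof of Theorem~\ref{th:consec}(ii)}\label{app:family}
Let $b=r>2$, and let $g_0(x)\propto(1+x^2)^{-b-1/2}$ be the density of $T_{2b}/\sqrt{2b}$. For this law $w(m)=(1+m^2)^{1/2}$, so $U_b$ is a positive multiple of $e^{-\theta_0}$, where $\theta_0(z)=b\arsinh z$. We shall deform $\theta_0$ into an odd function $\theta$ for which $e^{\theta}+e^{i\pi b-\theta}$ is still holomorphic in $\C_+$, as~\eqref{eq:Z} requires. To do so we open a slit, in the manner of the comb maps of \cite{MO75}, near the point $iy_0$, where
\[
y_0=\cos(\pi/b),\qquad b\arcsin y_0=\pi b/2-\pi .
\]
The assumption $b>2$ is what makes $y_0$ positive.

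\emph{Step 1: the parameters.} For $0<\alpha<\beta=\alpha+\varepsilon<1$, define $\gamma\in(\alpha,\beta)$ by
\begin{equation}\label{eq:period}
\int_\alpha^\beta\frac{\gamma^2-y^2}{\sqrt{(y^2-\alpha^2)(\beta^2-y^2)(1-y^2)}}\d y=0,
\end{equation}
and let
\[
J_\varepsilon(\alpha)=b\int_0^\alpha\frac{\gamma^2-y^2}{\sqrt{(\alpha^2-y^2)(\beta^2-y^2)}}\,\frac{\d y}{\sqrt{1-y^2}} .
\]
Both $\gamma$ and $J_\varepsilon$ are continuous in $\alpha$. The first fraction in the last integral lies between $(1+\xi)^{-1/2}$ and $(1+\xi)^{1/2}$, where $\xi=(\beta^2-\alpha^2)/(\alpha^2-y^2)$. It therefore differs from $1$ by at most $\sqrt\xi$, and $J_\varepsilon(\alpha)=b\arcsin\alpha+O(\sqrt\varepsilon)$ uniformly for $\alpha$ near $y_0$. By the intermediate value theorem, for all small $\varepsilon$ we can choose $\alpha=\alpha_\varepsilon$ such that
\begin{equation}\label{eq:height}
J_\varepsilon(\alpha)=\pi b/2-\pi,\qquad\text{and }\alpha_\varepsilon\to y_0\text{ as }\varepsilon\to0.
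\end{equation}

\emph{Step 2: the function $\theta$.} On $\Omega=\C\setminus\{iy:\alpha\le|y|\le\beta\text{ or }|y|\ge1\}$ define
\[
\theta(z)=b\int_0^z\frac{v^2+\gamma^2}{\sqrt{(v^2+\alpha^2)(v^2+\beta^2)(v^2+1)}}\d v,
\]
with the branch of the root that is positive on $\R$. By~\eqref{eq:period}, the periods around the two bounded slits vanish, so $\theta$ is single-valued. It is odd, real on $\R$, and continuous up to each side of each slit. Moreover $\theta'-\theta_0'=O(|z|^{-3})$ at infinity. Hence $\theta-\theta_0$ is bounded in $\Omega$ and has a limit at infinity in the right half-plane, which must be real.

Put $\zeta=\theta-i\pi b/2$. The boundary values of $\theta'$ on the slits are purely imaginary, so $\im\zeta$ is constant along each side of a slit. On $[i\alpha,i\beta]$ this constant is $-\pi$, by~\eqref{eq:height}. On the right side of $[i,i\infty)$ it is $0$, because $\im\theta_0=\pi b/2$ there and $\im(\theta-\theta_0)\to0$. Since $\zeta(-\bar z)=-\overline{\zeta(z)}$, the values of $\zeta$ on the two sides of either slit are opposite modulo $2\pi i$. Therefore
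\[
Z=e^\theta+e^{i\pi b-\theta}=2e^{i\pi b/2}\cosh\zeta
\]
is continuous across both slits. By Morera's theorem it is holomorphic in $\C_+$.

\emph{Step 3: estimates.} Let $\Sigma=\{z:|\im z|<y_0(1+|\re z|)/2\}$. For small $\varepsilon$ we have $\Sigma\subset\Omega$ and $|z^2+\alpha^2|\ge(1+|z|^2)/K$ on $\Sigma$. Thus $|\theta'/\theta_0'-1|\le K\varepsilon/(1+|z|^2)$ on $\Sigma$, and integration along rays gives $|\theta-\theta_0|\le K\varepsilon$ there. Let $u=e^{-\theta}$ and $u_0=e^{-\theta_0}$. Cauchy's inequalities on discs of radius proportional to $1+x$ give, for each $j\ge0$,
\begin{equation}\label{eq:est}
|u^{(j)}(x)|\le K_j(1+x)^{-b-j},\qquad|u^{(j)}(x)-u_0^{(j)}(x)|\le K_j\,\varepsilon\,(1+x)^{-b-j}\qquad(x\ge0),
\end{equation}
with $K_j$ independent of $\varepsilon$. Similarly, $Z(z)=O((1+|z|)^b)$ on $\Sigma\cup\C_+$, so $Z^{(j)}(z)=O((1+|z|)^{b-j})$ on $\overline{\C_+}$.

\emph{Step 4: the density.} Let $n=\lfloor b\rfloor+2$ and $s=n-b-1\in(0,1]$, and define
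\begin{equation}\label{eq:f}
f(x)=\frac{(-1)^n}{\Gamma(s)\Gamma(b+1)}\int_0^\infty t^{s-1}u^{(n)}(x+t)\d t,\qquad x\in\R.
\end{equation}
By~\eqref{eq:est}, Fubini's theorem and integration by parts,
\begin{equation}\label{eq:inv}
\int_m^\infty(x-m)^bf(x)\d x=\frac{(-1)^n}{(n-1)!}\int_0^\infty t^{n-1}u^{(n)}(m+t)\d t=u(m).
\end{equation}

We show that $f$ is even. Write $\ell(x)=e^{\theta(x)}=u(-x)$, so that $Z=\ell+e^{i\pi b}u$ on $\R$. If $b$ is an integer, then $Z$ is real on $\R$. By reflection and Liouville's theorem it is a polynomial of degree at most $b$. In this case $b!\,f=(-1)^{b+1}u^{(b+1)}$, and so $b!\,(f(-x)-f(x))=Z^{(b+1)}(x)=0$.

If $b$ is not an integer, apply Cauchy's theorem in $\C_+$ to $(z-x)^{s-1}Z^{(n)}(z)$, which is $O(|z|^{-2})$ at infinity and has an integrable singularity at $x$. As $e^{i\pi(s-1)}=(-1)^ne^{-i\pi b}$, we obtain
\[
\int_0^\infty t^{s-1}Z^{(n)}(x+t)\d t+(-1)^ne^{-i\pi b}\int_0^\infty t^{s-1}Z^{(n)}(x-t)\d t=0 .
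\]
Taking imaginary parts and dividing by $\sin\pi b$ gives
\[
\int_0^\infty t^{s-1}u^{(n)}(x+t)\d t=(-1)^n\int_0^\infty t^{s-1}\ell^{(n)}(x-t)\d t=\int_0^\infty t^{s-1}u^{(n)}(-x+t)\d t,
\]
that is, $f(x)=f(-x)$.

Let $f_0$ be defined by~\eqref{eq:f} with $u_0$ in place of $u$. We know that $u_0(m)=c_0\int_0^\infty t^bg_0(m+t)\d t$ for some $c_0>0$. Differentiating under the integral and computing as in~\eqref{eq:inv}, we find $f_0=c_0g_0$. By~\eqref{eq:est}, for $x\ge0$,
\[
|f(x)-f_0(x)|\le K\varepsilon\int_0^\infty t^{s-1}(1+x+t)^{-b-n}\d t\le K\varepsilon(1+x)^{-2b-1}\le K\varepsilon f_0(x).
\]
Both functions are even, so $|f/f_0-1|\le K\varepsilon$ on $\R$. For small $\varepsilon$, therefore, $g_\varepsilon=f/\int f$ is a positive even density with a finite moment of order $b$, and $g_\varepsilon/g_0\to1$ uniformly.

\emph{Step 5: conclusion.} By~\eqref{eq:inv} and symmetry, the partial moments of $g_\varepsilon$ are $U_b=e^{-\theta}/\int f$ and $L_b=e^{\theta}/\int f$. Their product is constant, so the law is $(r,r+1)$-balanced by~\eqref{eq:product}. Its function $w=b/\theta'$ satisfies
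\[
w(m)^2=\frac{(m^2+\alpha^2)(m^2+\beta^2)(m^2+1)}{(m^2+\gamma^2)^2}.
\]
This is not a polynomial, so by Proposition~\ref{pr:student} the law is not an affine image of any Student distribution.

If two of these symmetric laws are related by an affine map, then they are related by a dilation, which must match the complex zeros of their functions $w^2$. The zeros of largest modulus are $\pm i$ for both, so the dilation is the identity. The remaining zeros then show that the two values of $\varepsilon=\beta-\alpha$ are equal.\qed

\medskip
For $r=3$ the function $Z=2\sinh\theta$ is an odd cubic polynomial. After rescaling, the densities above are then proportional to the fourth derivative of $\sqrt{(4x^3+3x)^2+c}$, with $c$ close to $1$. The value $c=1$ corresponds to a rescaled $t_6$.

\end{document}
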